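# Optimal pairwise bounds on the error exponents of binary quantum state discrimination with composite hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two sets of quantum states are discriminated from many identical copies, the error exponents can be strictly smaller than those of the hardest pair of states. Mosonyi, Szilágyi and Weiner showed that this happens already with three states, and asked for computable lower bounds that apply universally. We determine the best such bounds in terms of pairs of states. They are obtained from the Stein, Chernoff and Hoeffding formulas by replacing the Petz-type Rényi divergences with the $\alpha$-$z$ Rényi divergences at $z=\min\{\alpha,1-\alpha\}$.

The bounds hold for all trace-norm compact hypotheses on a separable Hilbert space, and both hypotheses may be composite and non-convex. They follow from a one-shot union bound for quantum tests that has no dimension factor and allows a different Rényi order for each pair. They are sharp at every pair of finite-dimensional states: each bound is the infimum of the exponent over composite problems all of whose pairs are unitarily equivalent to the given one, up to a common ancilla. We also find the pairwise upper bound on the strong converse exponent that is optimal in the same sense. For countable mixtures whose priors have tail indices summing to less than one, the bound on the trade-off curve persists with a restricted range of Rényi orders. This restriction is sharp when both indices are at most $1/2$.

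## I. INTRODUCTION

In binary i.i.d. state discrimination one receives $n$ copies of a quantum system with Hilbert space $\mathcal H$, and has to decide whether their common state lies in a set $R$ (the null hypothesis) or in a set $S$ (the alternative hypothesis). A decision rule is a *test* $0\le T\le I$ on $\mathcal H^{\otimes n}$, with worst-case errors
$$
\alpha_n(R|T):=\sup_{\rho\in R}\operatorname{Tr}\rho^{\otimes n}(I-T),\qquad
\beta_n(S|T):=\sup_{\sigma\in S}\operatorname{Tr}\sigma^{\otimes n}T .
$$
Their asymptotic trade-off is described by the Stein exponent $\mathrm s$, the Chernoff exponent $\mathrm c$, and the direct exponents $\mathrm d_r$. If $\mathrm e$ is any of these, then
$$
\mathrm e(R\|S)\le\inf_{\rho\in R,\,\sigma\in S}\mathrm e(\rho\|\sigma), \tag{1}
$$
and the pairwise exponents on the right are known explicitly [2–5].

For finitely many classical states, (1) is an equality, because pairwise tests can be merged by the union bound. For quantum states it can be strict [6, 7], and Mosonyi, Szilágyi and Weiner [1] showed that one null state and two alternatives suffice for this. They also proved equality for finite hypotheses in the *semi-classical* case, where every $\rho\in R$ commutes with every $\sigma\in S$. This leaves the question of how much of the pairwise distinguishability is guaranteed to survive in general. The conclusion of [1] asks for computable and universally applicable lower bounds, for all the exponents. The closest known results are the following.

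- For finite hypotheses, fidelity estimates guarantee half of the worst pairwise Chernoff exponent [6, 8].
- There are general lower bounds in terms of regularized divergences [1, 7, 9, 10], which involve arbitrarily many copies. Operator geometric means give single-copy *upper* bounds [1, 11].
- Hayashi and Fang [10] found the direct exponents for testing a single state against the orbit of another under phase rotations. These are given by the reverse sandwiched Rényi divergences; see also [12, 13]. Their general framework needs a convexity assumption, and does not cover two arbitrary composite i.i.d. hypotheses.
- In finite dimension, the optimal universal Stein exponent is the reverse relative entropy, which is Keyl's rate function; see [14, 15] and the references in [15].

Our main contribution is the optimal pairwise bound on the whole trade-off curve when both hypotheses are composite. Let
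$$
\widehat Q_\alpha(\rho\|\sigma):=\operatorname{Tr}\Big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac{\alpha}{z}}\sigma^{\frac{1-\alpha}{2z}}\Big)^{z},\qquad z=\min\{\alpha,1-\alpha\},
$$
and let $\widehat{\mathrm E}(\rho\|\sigma)$ be the formula for $\mathrm e(\rho\|\sigma)$ with $\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}$ replaced by $\widehat Q_\alpha(\rho\|\sigma)$. We prove that compact hypotheses satisfy
$$
\inf_{\rho\in R,\,\sigma\in S}\widehat{\mathrm E}(\rho\|\sigma)\le \mathrm e(R\|S). \tag{2}
$$
Conversely, fix any two finite-dimensional states $\rho,\sigma$. Consider the composite problems in which *every* pair is unitarily equivalent to $(\rho,\sigma)$, up to a common ancilla. We show that the infimum of $\mathrm e(R\|S)$ over these problems is exactly $\widehat{\mathrm E}(\rho\|\sigma)$. Thus (1) and (2) are the best bounds that can be deduced from the pairs, if the number of states is unrestricted. The choice $\alpha=1/2$ gives the fidelity bound, and commuting pairs give the semi-classical equality. The finite-dimensional statements about the Stein exponent are essentially known, and we include them because they are used for the other exponents.

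The paper is organized as follows. Section II collects the preliminaries. In Section III we prove the one-shot union bound behind (2). Pairwise error bounds are known for the task of identifying the state [16, 17]. They do not apply here, since they also involve pairs inside the same hypothesis, which may be arbitrarily close. In Section IV we prove (2) and its optimality, and show that every non-commuting pair of invertible finite-dimensional states gives a finite example where (1) is strict along the whole trade-off curve. In Section V we treat countable mixtures, where our bound reproduces the exact trade-off curve of the infinite-dimensional classical example of [1]. Section VI deals with the strong converse exponent.

## II. BACKGROUND AND PRELIMINARY RESULTS

### A. Mathematical background

Hilbert spaces are separable, sets of states are non-empty, and states carry the trace-norm topology. The tests on a Hilbert space form a $w^*$-compact set. We write $x_+:=\max\{x,0\}$.

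Let $\dim\mathcal H=d<\infty$, and let $\rho=\sum_{k=1}^m\lambda_kP_k$ be the spectral decomposition of a state, with $\lambda_1>\dots>\lambda_m\ge0$. Let $\mathcal G_\rho$ be the group of unitaries $\sum_k\zeta_kP_k$ with $|\zeta_k|=1$. For an operator $X$ on $\mathcal H^{\otimes n}$, put
$$
\mathcal P_\rho(X):=\int_{\mathcal G_\rho}U^{\otimes n}X(U^*)^{\otimes n}\,dU .
$$
This is the pinching by the *type projections*, that is, the sums of $P_{k_1}\otimes\dots\otimes P_{k_n}$ over sequences with a fixed empirical distribution. There are at most $(n+1)^d$ of them, and $\rho^{\otimes n}$ is a scalar on each, so $\mathcal P_\rho(X)$ commutes with $\rho^{\otimes n}$. For any $N\ge n$, the same map is obtained by averaging over the finite subgroup $\mathcal G_\rho^{(N)}$ defined by $\zeta_k^{N+1}=1$.

For another state $\sigma$, block Gaussian elimination with respect to $P_1,\dots,P_m$ gives
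$$
\sigma=L\,\sigma_\rho\,L^* . \tag{3}
$$
Here $L$ is block lower triangular with identity diagonal blocks, and $\sigma_\rho\ge0$ is block diagonal, so it commutes with $\rho$. The blocks of $\sigma_\rho$ are successive Schur complements, formed with generalized inverses if $\sigma$ is singular.

**Lemma II.1.** $\mathcal P_\rho(\sigma^{\otimes n})\ge\sigma_\rho^{\otimes n}$.

*Proof.* Both operators preserve the type subspaces. If $v$ lies in one of them, then $(L^*)^{\otimes n}v=v+w$, where $w$ only has components with a strictly smaller index sum $k_1+\dots+k_n$. These lie in other type subspaces. Hence $\langle v,\sigma^{\otimes n}v\rangle=\langle v,\sigma_\rho^{\otimes n}v\rangle+\langle w,\sigma_\rho^{\otimes n}w\rangle$. ∎

### B. Divergences for the pairwise bounds

For positive trace-class operators $A,B$, and for $\alpha\in(0,1)$, $z>0$, the $\alpha$-$z$ quantities [18] are
$$
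Q_{\alpha,z}(A\|B):=\operatorname{Tr}\Big(B^{\frac{1-\alpha}{2z}}A^{\frac\alpha z}B^{\frac{1-\alpha}{2z}}\Big)^z=\sum_k s_k\Big(A^{\frac{\alpha}{2z}}B^{\frac{1-\alpha}{2z}}\Big)^{2z}, \tag{4}
$$
where $s_k$ denotes the $k$-th largest singular value. They are multiplicative on tensor products, and
$$
Q_{\alpha,z}(aA\|bB)=a^\alpha b^{1-\alpha}Q_{\alpha,z}(A\|B),\qquad Q_{\alpha,z}(A\|B)=Q_{1-\alpha,z}(B\|A).
$$
On states they are at most $1$, by Hölder's inequality. They equal $\operatorname{Tr}A^\alpha B^{1-\alpha}$ if $z=1$ or $AB=BA$. They are non-increasing in $z$ [19], and strictly decreasing for non-commuting positive definite matrices [20].

The *sandwiched* and *reverse sandwiched* quantities are $Q^*_\alpha:=Q_{\alpha,\alpha}$ and $Q^{\rm rev}_\alpha:=Q_{\alpha,1-\alpha}$. We will use
$$
\widehat Q_\alpha:=Q_{\alpha,\min\{\alpha,1-\alpha\}}=\max\{Q_\alpha^*,Q_\alpha^{\rm rev}\},\qquad
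\widehat Q:=\inf_{\alpha\in(0,1)}\widehat Q_\alpha .
$$
The following pinching estimate is standard; cf. [21].

**Lemma II.2.** For states $\rho,\sigma$ in dimension $d$,
$$
Q_\alpha^{\rm rev}(\rho\|\sigma)^n\le\operatorname{Tr}(\rho^{\otimes n})^\alpha\,\mathcal P_\rho(\sigma^{\otimes n})^{1-\alpha}\le(n+1)^dQ_\alpha^{\rm rev}(\rho\|\sigma)^n .
$$
The same bounds with $Q^*_\alpha$ hold for $\operatorname{Tr}\mathcal P_\sigma(\rho^{\otimes n})^\alpha(\sigma^{\otimes n})^{1-\alpha}$.

*Proof.* Put $s:=\alpha/(1-\alpha)$ and $X:=(\rho^{s/2}\sigma\rho^{s/2})^{\otimes n}$. The left term is $\operatorname{Tr}X^{1-\alpha}$, and the middle term is $\operatorname{Tr}\mathcal P_\rho(X)^{1-\alpha}$. The first inequality follows from the concavity of $X\mapsto \operatorname{Tr}X^{1-\alpha}$. The second holds because compressing $X$ to a type subspace does not increase its ordered eigenvalues. The last assertion follows by symmetry. ∎

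**Lemma II.3.**

(i) The map $(\alpha,A,B)\mapsto\widehat Q_\alpha(A\|B)$ is jointly continuous.

(ii) For non-orthogonal states, $\alpha\mapsto\log\widehat Q_\alpha(\rho\|\sigma)$ is finite and convex. In finite dimension, $\log Q^*_\alpha(\rho\|\sigma)$ and $\log Q_\alpha^{\rm rev}(\rho\|\sigma)$ are convex and differentiable in $\alpha$.

*Proof.* Each term of the series (4) is jointly continuous. Since $s_{2k}(XY)\le s_{2k-1}(XY)\le s_k(X)s_k(Y)$, the terms with index above $2K$ sum to at most $2\sum_{k>K}(s_k(A)+s_k(B))$. As $K\to\infty$, this tends to zero uniformly along any trace-norm convergent sequences. This proves (i).

In finite dimension, Lemma II.2 exhibits $\log Q^*_\alpha$ and $\log Q^{\rm rev}_\alpha$ as limits of classical log-moment generating functions, so they and their maximum are convex. The general case follows from (i) by finite-rank approximation. For differentiability, note that $\sigma^{1/2}\rho^s\sigma^{1/2}$ is smooth in $s>0$, and its support does not depend on $s$. The same holds with $\rho,\sigma$ interchanged. ∎

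For states $\rho,\sigma$, rates $r,r'\ge0$, and an open interval $J\subseteq(0,1)$, define
$$
\begin{aligned}
\varphi(\alpha)&:=(1-\alpha)r+\alpha r'+\log\widehat Q_\alpha(\rho\|\sigma)=\log\widehat Q_\alpha(e^{r'}\rho\|e^r\sigma),\\
\widehat{\mathbb A}_J(\rho\|\sigma)&:=\Big\{(r,r')\in[0,\infty)^2:\ \inf_{\alpha\in J}\varphi(\alpha)\le0\Big\}.
\end{aligned}\tag{5}
$$
This set is closed and downward closed. We omit $J$ when $J=(0,1)$. The divergences $\widehat{\mathrm E}$ corresponding to $\mathrm e=\mathrm c,\mathrm d_r,\mathrm s$ are
$$
\widehat C:=-\log\widehat Q,\qquad
\widehat H_r:=\sup\{r':(r,r')\in\widehat{\mathbb A}\},\qquad
\widehat D:=\lim_{\alpha\nearrow1}\widehat D_\alpha,
$$
where $\widehat D_\alpha:=\frac1{\alpha-1}\log\widehat Q_\alpha$. Since $\log \widehat Q_\alpha$ is convex and non-positive, $\widehat D_\alpha$ is non-decreasing in $\alpha$. Solving (5) for $r'$ gives the familiar form
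$$
\widehat H_r=\sup_{\alpha\in(0,1)}\frac{\alpha-1}{\alpha}\big[r-\widehat D_\alpha\big],
$$
except possibly at $r=\lim_{\alpha\searrow0}\widehat D_\alpha$, where our definition gives $+\infty$. For sets of states, $\widehat{\mathrm E}(R\|S)$ is the infimum over $R\times S$.

The next lemma is a block form of a known formula [14, 18]. Here $D$ is the Umegaki relative entropy.

**Lemma II.4.** In finite dimension, $\widehat D(\rho\|\sigma)=D(\rho\|\sigma_\rho)$. If $\rho,\sigma$ are invertible and do not commute, then $\widehat D(\rho\|\sigma)<D(\rho\|\sigma)$.

*Proof.* Compress (3) to the support of $\rho$. With $s=\alpha/(1-\alpha)$,
$$
\rho^{s/2}\sigma\rho^{s/2}=L_s\,\rho^s\sigma_\rho\,L_s^*,\qquad L_s:=\rho^{s/2}L\rho^{-s/2}\to I\quad(s\to\infty).
$$
Comparing eigenvalues gives $Q^{\rm rev}_\alpha(\rho\|\sigma)=(1+o(1))^{1-\alpha}\operatorname{Tr}\rho^\alpha\sigma_\rho^{1-\alpha}$ as $\alpha\nearrow1$, and the formula follows.

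For the second claim let $E_k:=P_1+\dots+P_k$. By (3), $\operatorname{Tr}E_k\log\sigma_\rho$ is the log-determinant of the compression of $\sigma$ to $\operatorname{ran}E_k$. By Jensen's inequality in an eigenbasis of this compression, it is at least $\operatorname{Tr}E_k\log\sigma$, with equality only if $E_k$ commutes with $\sigma$. Finally, $\rho$ is a linear combination of the $E_k$ with positive coefficients. ∎

**Lemma II.5.** Given $J$, $r$, $r'$ and $\delta>0$, there is an $\eta>0$ with the following property. Whenever $(r,r')\in\widehat{\mathbb A}_J(\rho\|\sigma)$, some $\alpha\in J$ at distance at least $\eta$ from the endpoints of $J$ satisfies $\varphi(\alpha)\le\delta$.

*Proof.* Put $\varepsilon:=\min\{1/2,\delta/(1+r+r')\}$. Choose $\alpha'\in J$ with $\varphi(\alpha')\le\varepsilon$, and let $\alpha_0$ be the midpoint of $J$. Since $\varphi(\alpha_0)\le r+r'$, convexity shows that $\alpha:=(1-\varepsilon)\alpha'+\varepsilon\alpha_0$ works, with $\eta:=\varepsilon|J|/2$. For orthogonal states $\varphi\equiv-\infty$, and the claim is trivial. ∎

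### C. Asymptotic binary state discrimination

We use the exponents of [1]. For $r,r'\ge0$, put
$$
\operatorname{err}_n(r,r'):=\inf_T\big\{e^{nr'}\alpha_n(R|T)+e^{nr}\beta_n(S|T)\big\}.
$$
The pair $(r,r')$ is *achievable* if $\limsup_n\frac1n\log\operatorname{err}_n(r,r')\le0$. This means that some tests have type II exponent at least $r$ and type I exponent at least $r'$. The set $\mathbb A(R\|S)$ of achievable pairs is closed and downward closed. For $r>0$, define
$$
\mathrm d_r(R\|S):=\sup\{r':(r,r')\in\mathbb A(R\|S)\},\qquad \mathrm c(R\|S):=\sup\{t:(t,t)\in\mathbb A(R\|S)\}.
$$
The Stein exponent $\mathrm s(R\|S)$ is the supremum of $\liminf_n-\frac1n\log\beta_n$ over test sequences with $\alpha_n\to0$.

For simple hypotheses, $\mathrm s(\rho\|\sigma)=D(\rho\|\sigma)$, and $\mathbb A(\rho\|\sigma)$ is the set (5) with $J=(0,1)$ and $Q_{\alpha,1}$ in place of $\widehat Q_\alpha$ [2–5].

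Our converse bounds use the following Gärtner–Ellis type estimate, proved in the Appendix.

**Lemma II.6.** Let $a_n,b_n$ be non-negative functions on finite sets. Assume that $\psi(\alpha):=\lim_n\frac1n\log\sum a_n^\alpha b_n^{1-\alpha}$ exists and is finite and differentiable on $(0,1)$.

(i) For each $\alpha\in(0,1)$ there are sets $\Omega_n$ such that $\sum_{\Omega_n}a_n^\alpha b_n^{1-\alpha}=e^{n\psi(\alpha)+o(n)}$, and $a_n/b_n=e^{n\psi'(\alpha)+o(n)}$ uniformly on $\Omega_n$.

(ii) $\liminf_n\frac1n\log\sum\min\{a_n,b_n\}\ge\inf_\alpha\psi(\alpha)$.

## III. A UNION BOUND FOR QUANTUM TESTS

**Theorem III.1.** Let $(A_i)$ and $(B_j)$ be countable families of positive trace-class operators on $\mathcal H$. There is a test $T$ such that
$$
\forall i:\ \operatorname{Tr}A_i(I-T)\le\sum_j\widehat Q(A_i\|B_j),\qquad\quad
\forall j:\ \operatorname{Tr}B_jT\le\sum_i\widehat Q(A_i\|B_j). \tag{6}
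$$

The Rényi order is optimized separately in each term, which is why we will need no convexity of the hypotheses.

We parametrize tests as $T=(I+G)^{-1}$ with $G>0$. With $f(x):=x/(1+x)$, we then have $I-T=f(G)$ and $T=f(G^{-1})$. The idea is to replace the error $\operatorname{Tr}Af(G)$ by a majorant that is subadditive in $G$. In finite dimension, for $A,G\ge0$, let
$$
\mu_A(G):=\int_0^\infty\operatorname{Tr}f(\Pi_xG\Pi_x)\,dx,\qquad \Pi_x:=\mathbf 1_{(x,\infty)}(A).
$$

**Lemma III.2.** The following hold.

(i) $\operatorname{Tr}Af(G)\le\mu_A(G)\le\operatorname{Tr}AG$.

(ii) If $G,G_k\ge0$ and $G\le\sum_kG_k$, then $\mu_A(G)\le\sum_k\mu_A(G_k)$.

(iii) If $A>0$ and $s\ge1$, then $\mu_A(|g\rangle\langle g|)\le\langle g,A^sg\rangle^{1/s}$ for every vector $g$.

*Proof.* (i) For a projection $\Pi$, Jensen's inequality in an eigenbasis of $\Pi G\Pi$ on $\operatorname{ran}\Pi$, together with $f(x)\le x$, gives
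$$
\operatorname{Tr}\Pi f(G)\le\operatorname{Tr}f(\Pi G\Pi)\le\operatorname{Tr}\Pi G .
$$
Integrate this, using $A=\int_0^\infty\Pi_x\,dx$.

(ii) The function $\operatorname{Tr}f$ is monotone, and for $X,Y\ge0$,
$$
\operatorname{Tr}f(X+Y)=\operatorname{Tr}X(I+X+Y)^{-1}+\operatorname{Tr}Y(I+X+Y)^{-1}\le\operatorname{Tr}f(X)+\operatorname{Tr}f(Y).
$$
Apply this under the integral.

(iii) Let $g\neq0$. Put $t:=\langle g,A^sg\rangle^{1/s}$, $h(x):=f(\|\Pi_xg\|^2)$, and $w(x):=(x/t)^{s-1}$. Since $A^s=\int_0^\infty sx^{s-1}\Pi_x\,dx$, we have $\int_0^\infty hw\le t/s$. Moreover, $0\le h\le1$, while $w\le1$ on $(0,t]$ and $w\ge1$ on $[t,\infty)$. Hence
$$
\mu_A(|g\rangle\langle g|)=\int_0^\infty hw+\int_0^\infty h(1-w)\le\frac ts+\int_0^t(1-w)=t. \qquad ∎
$$

**Lemma III.3.** For positive definite matrices $A,B$ and $\alpha\in(0,1)$, there is a $G>0$ such that
$$
\mu_A(G)\le\widehat Q_\alpha(A\|B),\qquad\mu_B(G^{-1})\le\widehat Q_\alpha(A\|B).
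$$

*Proof.* The statement is invariant under $(A,B,\alpha,G)\mapsto(B,A,1-\alpha,G^{-1})$, so assume $\alpha\ge1/2$. Then $s:=\alpha/(1-\alpha)\ge1$. Define
$$
\Theta:=\big(B^{1/2}A^sB^{1/2}\big)^{\frac1{1+s}},\qquad G:=B^{1/2}\Theta^{-1}B^{1/2}, \tag{7}
$$
so that $\operatorname{Tr}\Theta=\widehat Q_\alpha(A\|B)$. By Lemma III.2(i), $\mu_B(G^{-1})\le\operatorname{Tr}BG^{-1}=\operatorname{Tr}\Theta$.

Write $\Theta=\sum_kt_k|e_k\rangle\langle e_k|$ in an orthonormal eigenbasis, and put $g_k:=t_k^{-1/2}B^{1/2}e_k$. Then
$$
G=\sum_k|g_k\rangle\langle g_k|,\qquad\langle g_k,A^sg_k\rangle=t_k^{-1}\langle e_k,\Theta^{1+s}e_k\rangle=t_k^s .
$$
By Lemma III.2(ii) and (iii), $\mu_A(G)\le\sum_kt_k=\operatorname{Tr}\Theta$. ∎

*Proof of Theorem III.1.* Suppose first that both families are finite and consist of positive definite matrices. Fix orders $\alpha_{ij}\in(0,1)$, and let $G_{ij}$ be given by Lemma III.3 for $(A_i,B_j,\alpha_{ij})$. Define
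$$
G:=\sum_j\Big(\sum_iG_{ij}^{-1}\Big)^{-1},\qquad T:=(I+G)^{-1}. \tag{8}
$$
Inversion reverses the operator order, so $G\le\sum_jG_{ij}$ for every $i$, and $G^{-1}\le\sum_iG_{ij}^{-1}$ for every $j$. By Lemmas III.2 and III.3,
$$
\begin{aligned}
\operatorname{Tr}A_i(I-T)&\le\mu_{A_i}(G)\le\sum_j\mu_{A_i}(G_{ij})\le\sum_j\widehat Q_{\alpha_{ij}}(A_i\|B_j),\\
\operatorname{Tr}B_jT&\le\mu_{B_j}(G^{-1})\le\sum_i\mu_{B_j}(G_{ij}^{-1})\le\sum_i\widehat Q_{\alpha_{ij}}(A_i\|B_j).
\end{aligned}\tag{9}
$$

Next consider finite families of arbitrary positive trace-class operators. Take finite-rank projections $E_m\nearrow I$. Replace each operator $X$ of the two families by $E_mXE_m+E_m/(m\operatorname{Tr}E_m)$, which is positive definite on $\operatorname{ran}E_m$ and tends to $X$ in trace norm. By Lemma II.3(i), any $w^*$-cluster point of the resulting tests satisfies the final bounds in (9) for the original operators.

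Finally, for countable families, the previous step shows that any finitely many of the inequalities (6) can be satisfied up to an arbitrary $\varepsilon>0$. These conditions are $w^*$-closed, so compactness gives a test that satisfies all of (6). ∎

**Remark III.4.** Formula (8) is a non-commutative version of the max–min combination of classical tests in [1, Section III A], with the sum and the parallel sum [22] as the two operations. The operator $G$ in (7) is a weighted geometric mean of $B$ and $A^{-s}$, and is multiplicative on tensor powers. For finitely many invertible i.i.d. states, (8) is therefore an explicit rational function of tensor powers of single-copy matrices.

## IV. COMPOSITE I.I.D. STATE DISCRIMINATION

### A. Compact hypotheses: The pairwise lower bound

**Theorem IV.1.** Let $R,S$ be relatively compact sets of states; in finite dimension, they may be arbitrary. Then
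$$
\bigcap_{\rho\in R,\,\sigma\in S}\widehat{\mathbb A}(\rho\|\sigma)\subseteq\mathbb A(R\|S). \tag{10}
$$
In particular, $\mathrm c(R\|S)\ge\widehat C(R\|S)$, and $\mathrm d_r(R\|S)\ge\widehat H_r(R\|S)$ for all $r>0$. If $R,S$ are compact, then also $\mathrm s(R\|S)\ge\widehat D(R\|S)$. If $\dim\mathcal H=d<\infty$, then for all $n$ and all $r,r'\ge0$,
$$
\operatorname{err}_n(r,r')\le4(n+1)^{2d^2}\sup_{\rho\in R,\,\sigma\in S}\widehat Q(e^{r'}\rho\|e^r\sigma)^n. \tag{11}
$$

*Proof.* Let first $d<\infty$. The real span of $\{\rho^{\otimes n}:\rho\in R\}$ has dimension $m\le(n+1)^{d^2}$. Choose $\rho_1,\dots,\rho_m\in R$ so that, in this span, $|\det(\rho_1^{\otimes n},\dots,\rho_m^{\otimes n})|$ is at least half of its supremum. By Cramer's rule, each $\rho^{\otimes n}$ with $\rho\in R$ is a linear combination of the $\rho_i^{\otimes n}$ with coefficients in $[-2,2]$. Hence $\rho^{\otimes n}\le2\sum_i\rho_i^{\otimes n}$. Choose $\sigma_j\in S$ in the same way. Theorem III.1 with $A_i=(e^{r'}\rho_i)^{\otimes n}$ and $B_j=(e^r\sigma_j)^{\otimes n}$ now gives (11), and hence (10).

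In infinite dimension, let $(r,r')$ belong to the left side of (10). Fix $\delta>0$, and take $\eta$ from Lemma II.5. For finite-rank projections $E_m\nearrow I$, consider the channels with finite-dimensional output
$$
\Phi_m(X):=E_mXE_m\oplus\operatorname{Tr}X(I-E_m).
$$
We have $\Phi_m(X)\to X\oplus0$ uniformly on compact sets. By Lemma II.3(i) and compactness, $\widehat Q_\alpha(\Phi_m(\rho)\|\Phi_m(\sigma))\to\widehat Q_\alpha(\rho\|\sigma)$ uniformly in $(\alpha,\rho,\sigma)\in[\eta,1-\eta]\times R\times S$. Thus, for some $m$, all pairs satisfy
$$
\widehat Q\big(e^{r'}\Phi_m(\rho)\big\|e^r\Phi_m(\sigma)\big)\le e^{2\delta}.
$$
Apply $\Phi_m$ to each copy and use (11). This gives $\limsup_n\frac1n\log\operatorname{err}_n(r,r')\le2\delta$, and (10) follows as $\delta\to0$.

Finally, let $R,S$ be compact and $0<r_1<r_2<\widehat D(R\|S)$. The open sets $\{\widehat D_\alpha>r_2\}$ increase with $\alpha$ and cover $R\times S$, so one of them contains $R\times S$. For this $\alpha$, the pair $\big(r_1,\frac{1-\alpha}\alpha(r_2-r_1)\big)$ belongs to the left side of (10). Its second coordinate is positive, so $\mathrm s(R\|S)\ge r_1$. ∎

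### B. Hypotheses with equivalent pairs: The bound is optimal

In this subsection $\rho,\sigma$ are states in dimension $d<\infty$.

**Definition IV.2.** A problem $(R,S)$ is *modeled on* $(\rho,\sigma)$ if $R,S$ are compact sets of finite-dimensional states, and there is a state $\omega$ such that every pair in $R\times S$ is jointly unitarily equivalent to $(\rho\otimes\omega,\sigma\otimes\omega)$.

Every pair in such a problem can be converted to $(\rho,\sigma)$ and back by channels. It also has the same quantities $Q_{\alpha,z}$ as $(\rho,\sigma)$.

**Theorem IV.3.** Let $(R,S)$ range over the problems modeled on $(\rho,\sigma)$. Then
$$
\bigcap_{(R,S)}\mathbb A(R\|S)=\widehat{\mathbb A}(\rho\|\sigma),\qquad\inf_{(R,S)}\mathrm e(R\|S)=\widehat{\mathrm E}(\rho\|\sigma) \tag{12}
$$
for $\mathrm e=\mathrm s,\mathrm c$, and $\mathrm d_r$ with $r>0$. A two-dimensional ancilla suffices, and the infima for $\mathrm s$ and $\mathrm c$ are attained. If $\rho,\sigma$ are invertible, then (12) remains true when $R,S$ are required to be finite.

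The examples combine two phase orbits of the kind studied in [6, 10]. A classical bit, visible on each copy, determines which hypothesis carries the unknown phase. For $\theta\in[0,1]$, define on $\mathcal H\oplus\mathcal H$
$$
R_\theta:=\{\theta\rho\oplus(1-\theta)V\rho V^*:V\in\mathcal G_\sigma\},\qquad
S_\theta:=\{\theta U\sigma U^*\oplus(1-\theta)\sigma:U\in\mathcal G_\rho\}.
$$
Conjugation by $U^*\oplus V^*$ takes the pair labeled by $(V,U)$ to the pair labeled by $(I,I)$. So this problem is modeled on $(\rho,\sigma)$, with $\omega=\operatorname{diag}(\theta,1-\theta)$.

**Proposition IV.4.** Let $\rho,\sigma$ be non-orthogonal, and put
$$
\psi_\theta(\alpha):=\log\big[\theta Q^{\rm rev}_\alpha(\rho\|\sigma)+(1-\theta)Q^*_\alpha(\rho\|\sigma)\big].
$$
Then the problem $(R_\theta,S_\theta)$ satisfies
$$
\liminf_n\frac1n\log\operatorname{err}_n(r,r')\ge\inf_{\alpha\in(0,1)}\big[(1-\alpha)r+\alpha r'+\psi_\theta(\alpha)\big]. \tag{13}
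$$

*Proof.* Let $\bar\rho_n,\bar\sigma_n$ be the Haar averages of the $n$-th tensor powers of the states in $R_\theta,S_\theta$. The space $(\mathcal H\oplus\mathcal H)^{\otimes n}$ is a direct sum of $2^n$ blocks. Consider a block in which the first summand occurs $m$ times. Up to the order of the factors, $\bar\rho_n$ and $\bar\sigma_n$ restrict there to $\theta^m(1-\theta)^{n-m}$ times
$$
\rho^{\otimes m}\otimes\mathcal P_\sigma(\rho^{\otimes(n-m)})\qquad\text{and}\qquad\mathcal P_\rho(\sigma^{\otimes m})\otimes\sigma^{\otimes(n-m)}, \tag{14}
$$
respectively. Thus $\bar\rho_n$ and $\bar\sigma_n$ commute. By Lemma II.2 and the binomial theorem,
$$
e^{n\psi_\theta(\alpha)}\le\operatorname{Tr}\bar\rho_n^{\alpha}\bar\sigma_n^{1-\alpha}\le(n+1)^{2d}e^{n\psi_\theta(\alpha)}.
$$
Worst-case errors dominate averaged errors, so $\operatorname{err}_n(r,r')\ge\operatorname{Tr}\min\{e^{nr'}\bar\rho_n,e^{nr}\bar\sigma_n\}$. By Lemma II.3(ii), $\psi_\theta$ is differentiable, and Lemma II.6(ii) gives (13). ∎

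*Proof of Theorem IV.3.* Theorem IV.1 gives $\supseteq$ and $\ge$ in (12). For orthogonal states nothing more is needed, so assume that $\rho,\sigma$ are not orthogonal.

The function $\exp[(1-\alpha)r+\alpha r'+\psi_\theta(\alpha)]$ is affine in $\theta\in[0,1]$. It is convex in $\alpha$, by Lemma II.3(ii). Its maximum over $\theta$ is $\widehat Q_\alpha(e^{r'}\rho\|e^r\sigma)$. The minimax theorem [23] therefore yields
$$
\max_{\theta\in[0,1]}\ \inf_{\alpha\in(0,1)}\big[(1-\alpha)r+\alpha r'+\psi_\theta(\alpha)\big]=\log\widehat Q(e^{r'}\rho\|e^r\sigma). \tag{15}
$$
If $(r,r')\notin\widehat{\mathbb A}(\rho\|\sigma)$, the right side is positive. Then (13) shows that $(r,r')\notin\mathbb A(R_\theta\|S_\theta)$ for a maximizing $\theta$. This proves the first identity in (12), and the second for $\mathrm c$ and $\mathrm d_r$. A maximizer in (15) for $r=r'=0$ gives $\mathrm c(R_\theta\|S_\theta)=\widehat C(\rho\|\sigma)$.

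For the Stein exponent take $\theta=1$. By Lemma II.1, $\beta_n(S_1|T)\ge\operatorname{Tr}\sigma_\rho^{\otimes n}T$. Stein's lemma, after normalizing $\sigma_\rho$, gives $\mathrm s(R_1\|S_1)\le D(\rho\|\sigma_\rho)$, which equals $\widehat D(\rho\|\sigma)$ by Lemma II.4. (If $\sigma_\rho=0$, this bound is $+\infty$ and holds trivially.)

Now let $\rho,\sigma$ be invertible and $\varepsilon>0$. If $U'$ is close enough to $U$, then $U\sigma U^*\le e^\varepsilon U'\sigma U'^*$, and similarly for $\rho$. By compactness, $R_\theta$ and $S_\theta$ have finite subsets, which we call *$\varepsilon$-nets*, such that every state is dominated by $e^\varepsilon$ times a member of the subset. Passing to the nets reduces each error by a factor of at most $e^{n\varepsilon}$. Letting $\varepsilon\to0$ proves the last assertion. ∎

**Corollary IV.5.** Let $F$ be a function of pairs of finite-dimensional states that is invariant under joint unitary conjugation and under tensoring with a common state. If $\mathrm e(R\|S)\ge\inf_{R\times S}F$ for all compact finite-dimensional $R,S$, then $F\le\widehat{\mathrm E}$.

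*Proof.* Apply the assumption to the problems modeled on $(\rho,\sigma)$, and use (12). ∎

**Remark IV.6.** The worst case is in general not attained with one simple hypothesis. Let $\rho,\sigma$ be distinct non-orthogonal pure states, and let $C:=-\log\operatorname{Tr}\rho\sigma$. Then $\log\widehat Q_\alpha=-C\min\{\alpha,1-\alpha\}$. For $r,r'>0$, the pairwise condition $\min\{r,r'\}\le C$ is thus replaced by $r+r'\le C$, and the worst composite Chernoff exponent is $C/2$. If either hypothesis of a problem modeled on $(\rho,\sigma)$ is simple, testing for its support achieves the full exponent $C$.

### C. Equality cases

**Corollary IV.7.** Let $R,S$ be compact. Then (1) is an equality if every $\rho\in R$ commutes with every $\sigma\in S$. It is also an equality for a given exponent if $\widehat{\mathrm E}(R\|S)$ is attained at a commuting pair.

*Proof.* For a commuting pair, $\widehat{\mathrm E}(\rho\|\sigma)=\mathrm e(\rho\|\sigma)$. Combine (1) with Theorem IV.1. ∎

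This extends the semi-classical theorem of [1] from finite to compact hypotheses. The next theorem is a converse. It also bears on the question in [1, Section IV A] about simple examples with strict inequality along the whole curve. Our examples are finite, although both hypotheses are composite.

**Theorem IV.8.** Let $\rho,\sigma$ be non-commuting invertible finite-dimensional states. There are finite sets $R,S$, modeled on $(\rho,\sigma)$, for which (1) is strict simultaneously for $\mathrm s$, for $\mathrm c$, and for all $\mathrm d_r$ with $0<r<D(\rho\|\sigma)$.

*Proof.* Let $R,S$ be $\varepsilon$-nets in $R_{1/2},S_{1/2}$ that contain the states labeled by $I$. By (14) and Lemma II.1, $\bar\sigma_n\ge(\frac12\sigma_\rho\oplus\frac12\sigma)^{\otimes n}$. Stein's lemma then gives
$$
\mathrm s(R\|S)\le\tfrac12\widehat D(\rho\|\sigma)+\tfrac12D(\rho\|\sigma)+\varepsilon .
$$
By Lemma II.4 and symmetry, there is a $\delta>0$ such that, for all small $\varepsilon$,
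$$
\mathrm s(R\|S)<D(\rho\|\sigma)-\delta,\qquad\mathrm s(S\|R)<D(\sigma\|\rho)-\delta. \tag{16}
$$

The function $h_r:=\mathrm d_r(\rho\|\sigma)$ is continuous and positive on $(0,D(\rho\|\sigma))$, and tends to $D(\sigma\|\rho)$ as $r\to0$. For $r$ near $D(\rho\|\sigma)$, (16) gives $\mathrm d_r(R\|S)=0<h_r$. For $r$ near $0$, it gives $\mathrm d_r(R\|S)\le\mathrm s(S\|R)<h_r$. It remains to treat $r$ in a compact subinterval $K$, which does not depend on $\varepsilon$.

By strict monotonicity in $z$, for $\alpha\in(0,1)$,
$$
(1-\alpha)r+\alpha h_r+\psi_{1/2}(\alpha)>(1-\alpha)r+\alpha h_r+\log Q_{\alpha,1}(\rho\|\sigma)\ge0 .
$$
The left side extends continuously to $\alpha=0,1$, with values $r$ and $h_r$. It therefore has a positive minimum on $K\times[0,1]$. If $\varepsilon$ is below this minimum, (13) gives $(r,h_r)\notin\mathbb A(R\|S)$, and so $\mathrm d_r(R\|S)<h_r$. The Chernoff case follows by taking $r=\mathrm c(\rho\|\sigma)$, for which $h_r=r$. ∎

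## V. COUNTABLE MIXTURES: THE TAILS RESTRICT THE RÉNYI ORDER

We now drop compactness and consider the mixed i.i.d. setting. Let $p=(p_i)$ and $q=(q_j)$ be probability distributions on countable families of states $(\rho_i)$ and $(\sigma_j)$. The errors are
$$
\alpha_n(p|T):=\sum_ip_i\operatorname{Tr}\rho_i^{\otimes n}(I-T),\qquad\beta_n(q|T):=\sum_jq_j\operatorname{Tr}\sigma_j^{\otimes n}T,
$$
and $\operatorname{err}_n$ and $\mathbb A(p\|q)$ are defined as before. The *tail index* of $p$ is
$$
\kappa(p):=\inf\Big\{t>0:\sum_ip_i^t<\infty\Big\}.
$$
Summability conditions of this kind are familiar from classical density estimation [24].

**Theorem V.1.** Let $\kappa_0,\kappa_1\ge0$ with $\kappa_0+\kappa_1<1$, and let $J:=(\kappa_0,1-\kappa_1)$.

(i) If $\kappa(p)\le\kappa_0$ and $\kappa(q)\le\kappa_1$, then $\bigcap_{i,j}\widehat{\mathbb A}_J(\rho_i\|\sigma_j)\subseteq\mathbb A(p\|q)$.

(ii) Assume also that $\kappa_0,\kappa_1\le1/2$. Let $\rho,\sigma$ be finite-dimensional states, and let $r,r'>0$ with $(r,r')\notin\widehat{\mathbb A}_J(\rho\|\sigma)$. Then there are mixtures on a separable Hilbert space with $\kappa(p)\le\kappa_0$, $\kappa(q)\le\kappa_1$ and $(r,r')\notin\mathbb A(p\|q)$, in which every pair $(\rho_i,\sigma_j)$ is either orthogonal or an isometric copy of $(\rho\otimes\omega,\sigma\otimes\omega)$ for some state $\omega$.

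*Proof.* (i) Let $(r,r')$ lie in the intersection, fix $\delta>0$, and take $\eta$ from Lemma II.5. For $A_i:=p_i(e^{r'}\rho_i)^{\otimes n}$ and $B_j:=q_j(e^r\sigma_j)^{\otimes n}$, that lemma gives
$$
\widehat Q(A_i\|B_j)\le p_i^{\kappa_0+\eta}q_j^{\kappa_1+\eta}e^{n\delta}.
$$
This is summable in $i,j$. By Theorem III.1, $\operatorname{err}_n(r,r')=O(e^{n\delta})$, and $\delta$ was arbitrary.

(ii) The assumption implies that $\rho,\sigma$ are not orthogonal. We take an orthogonal direct sum of finite problems, the $n$-th of which is designed to be hard on $n$ copies. The weights below have finite sums, and we omit their normalization. Let $\varphi$ be as in (5), so that $\inf_J\varphi>0$.

Suppose first that $\inf_{(0,1)}\varphi>0$, and choose a maximizing $\theta$ in (15). As the $n$-th problem take $R_\theta,S_\theta$, with the groups replaced by $\mathcal G_\sigma^{(n)},\mathcal G_\rho^{(n)}$, and give each group element the weight $e^{-\sqrt n}$. Both tail indices are $0$. On $n$ copies the two mixtures dominate $e^{-o(n)}\bar\rho_n$ and $e^{-o(n)}\bar\sigma_n$. By the proof of Proposition IV.4, $(r,r')$ is not achievable.

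Otherwise, $\varphi$ takes a value below $\inf_J\varphi$ somewhere outside the closure of $J$. By the symmetry between the hypotheses, assume that this happens to the right of $J$. Then $\kappa:=\kappa_1>0$ and $\alpha_1:=1-\kappa\ge1/2$. On $[\alpha_1,1)$, the function $\log\widehat Q_\alpha$ equals the differentiable function $\psi(\alpha):=\log Q_\alpha^{\rm rev}(\rho\|\sigma)$. Write $\psi,\psi'$ for its value and derivative at $\alpha_1$. Continuity and convexity of $\varphi$ give
$$
\varphi(\alpha_1)=\kappa r+(1-\kappa)r'+\psi>0,\qquad r'-r+\psi'<0. \tag{17}
$$

Let $a_n,b_n$ be the probability distributions given by $\rho^{\otimes n}$ and $\mathcal P_\rho(\sigma^{\otimes n})$ in a common eigenbasis. Lemmas II.2 and II.6(i) provide sets $\Omega_n$ with
$$
a_n(\Omega_n)=e^{-nu+o(n)},\qquad b_n/a_n=e^{-n\psi'+o(n)}\ \text{ on }\Omega_n,\qquad u:=-\psi-\kappa\psi'.
$$
In particular $u\ge0$. Put $t:=\min\{u,\kappa(r-r'-\psi')\}\ge0$ and $M:=\lceil e^{nt}\rceil$. The $n$-th problem has the single null state $\rho^{\otimes M}$, with weight $e^{-\sqrt n}$. Its alternatives are
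$$
\sigma_{j,U}:=\rho^{\otimes(j-1)}\otimes U\sigma U^*\otimes\rho^{\otimes(M-j)},\qquad j=1,\dots,M, \tag{18}
$$
for $U\in\mathcal G^{(n)}_\rho$, each with weight $e^{-\sqrt n}M^{-1/\kappa}$. The pairs have the required form, with $\omega=\rho^{\otimes(M-1)}$. We have $\kappa(p)=0$. Also $\kappa(q)\le\kappa$, since the $\kappa$-th powers of the weights sum to at most $\sum_n(n+1)^de^{-\kappa\sqrt n}$.

On $n$ copies, up to factors $e^{-o(n)}$, the two mixtures dominate the commuting operators
$$
a_n^{\otimes M}\qquad\text{and}\qquad M^{-1/\kappa}\sum_ja_n^{\otimes(j-1)}\otimes b_n\otimes a_n^{\otimes(M-j)} .
$$
Consider the event that at least one of the $M$ coordinates lies in $\Omega_n$. Its probability under $a_n^{\otimes M}$ is at least $\frac12\min\{1,Ma_n(\Omega_n)\}=e^{n(t-u)+o(n)}$. On this event, the second operator is at least $e^{-n(t/\kappa+\psi')+o(n)}$ times the first. Therefore
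$$
\liminf_n\frac1n\log\operatorname{err}_n(r,r')\ge t-u+\min\{r',\,r-t/\kappa-\psi'\}=t-u+r' .
$$
If $t=u$, this equals $r'>0$. Otherwise it equals $\varphi(\alpha_1)$, which is positive by (17). ∎

**Remark V.2.** Part (i) also holds for probability densities on any measure space, with $\min\{\sum_ia_i,\sum_jb_j\}\le\sum_{i,j}\min\{a_i,b_j\}$ in place of Theorem III.1. The classical example of [1, Section III B] has a simple null hypothesis, $q_j\propto j^{-2}$, and $\widehat Q_\alpha=2^{-\alpha}$ for every pair. Thus $J=(0,1/2)$, and (i) gives $\mathrm d_r\ge(\log2-r)_+$. This is exactly the value computed in [1], so that example has the largest loss that its pairs and its tail index allow. The states (18) generalize it.

## VI. THE STRONG CONVERSE EXPONENT

For $r>0$, the strong converse exponent is
$$
\mathrm{sc}_r(R\|S):=\inf\Big\{\limsup_n-\tfrac1n\log\big(1-\alpha_n(R|T_n)\big):\ \liminf_n-\tfrac1n\log\beta_n(S|T_n)\ge r\Big\}.
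$$
Smaller values are better here, so a pairwise guarantee is an upper bound. Rescaling a Stein test gives such a bound, and we show that it cannot be improved.

**Theorem VI.1.** For compact $R,S$, we have $\mathrm{sc}_r(R\|S)\le\big(r-\widehat D(R\|S)\big)_+$. For finite-dimensional states $\rho,\sigma$,
$$
\sup_{(R,S)}\mathrm{sc}_r(R\|S)=\big(r-\widehat D(\rho\|\sigma)\big)_+,
$$
where the supremum is over the problems modeled on $(\rho,\sigma)$.

*Proof.* Let $r_1=0$ or $0<r_1<\widehat D(R\|S)$. By Theorem IV.1, there are tests with $\alpha_n\to0$ and type II exponent at least $r_1$. Multiplying them by $e^{-n(r-r_1)_+}$ shows that $\mathrm{sc}_r\le(r-r_1)_+$. This gives the upper bound.

For the converse we may assume $\widehat D(\rho\|\sigma)<\infty$. By Lemma II.4, the support of $\sigma_\rho$ then contains that of $\rho$. For $M\ge2$, let $R:=\{\rho^{\otimes M}\}$, and let $S$ consist of the states (18) with $U\in\mathcal G_\rho$. We use the geometric mean argument of [1]. Average over $U$ and apply Lemma II.1. Then average over $j$ and apply the arithmetic–geometric mean inequality to the resulting commuting operators. This gives
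$$
\beta_n(S|T)\ge\operatorname{Tr}\gamma^{\otimes Mn}T,\qquad\gamma:=\rho^{1-1/M}\sigma_\rho^{1/M}.
$$
For $a>1$, Hölder's inequality in a common eigenbasis of $\rho$ and $\gamma$ gives
$$
1-\alpha_n(R|T)\le\big(\operatorname{Tr}\rho^a\gamma^{1-a}\big)^{Mn/a}\,\beta_n(S|T)^{(a-1)/a},
$$
with powers taken on the support. With $x:=(a-1)/M$, it follows that
$$
\mathrm{sc}_r(R\|S)\ge\frac{a-1}a\Big[r-\frac1x\log\operatorname{Tr}\rho^{1+x}\sigma_\rho^{-x}\Big].
$$
Let $M\to\infty$ and then $a\to\infty$. The right side tends to $r-D(\rho\|\sigma_\rho)=r-\widehat D(\rho\|\sigma)$. ∎

## VII. CONCLUSION

For a pair of finite-dimensional states, the Petz-type Rényi divergences describe the error exponents of the pair in isolation. We have shown that the divergences with $z=\min\{\alpha,1-\alpha\}$ describe the exponents that the pair guarantees inside composite hypotheses. For invertible states, the two agree exactly when the states commute.

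Our results give the worst case compatible with the pairwise data, and do not compute the exponent of every individual problem. Better bounds can hold when the number of states is restricted, as the equality for finitely many pure states in [1] shows. We have also not proved optimality for infinite-dimensional pairs, or for mixtures with a tail index above $1/2$.

## APPENDIX: PROOF OF LEMMA II.6

Fix $\alpha\in(0,1)$. Let $\nu_n$ be the probability distribution proportional to $a_n^\alpha b_n^{1-\alpha}$, and put $Z_n:=\frac1n\log(a_n/b_n)$ on its support. For small $|t|$,
$$
\mathbb E_{\nu_n}e^{ntZ_n}=e^{n(\psi(\alpha+t)-\psi(\alpha))+o(n)} .
$$
Markov's inequality and differentiability give $\nu_n(|Z_n-\psi'(\alpha)|>\delta)\to0$ for every $\delta>0$. The same then holds for some sequence $\delta_n\to0$. The sets $\Omega_n:=\{|Z_n-\psi'(\alpha)|\le\delta_n\}$ satisfy (i).

On $\Omega_n$ we have $\min\{a_n,b_n\}=a_n^\alpha b_n^{1-\alpha}\min\{e^{n(1-\alpha)Z_n},e^{-n\alpha Z_n}\}$. Hence
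$$
\liminf_n\frac1n\log\sum\min\{a_n,b_n\}\ge\psi(\alpha)+\min\{(1-\alpha)\psi'(\alpha),\,-\alpha\psi'(\alpha)\}.
$$
The function $\psi$ is convex, so $\psi'$ is continuous and non-decreasing. If $\psi'$ vanishes somewhere, take that $\alpha$. If $\psi'>0$ everywhere, let $\alpha\searrow0$. If $\psi'<0$ everywhere, let $\alpha\nearrow1$. In each case the last term vanishes or tends to zero, which proves (ii). ∎
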